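# MINIBATCH APPROXIMATION OF THE NORMALIZED CUT BY COMPARING WITH A CONSTANT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the minibatch theorem of *Deep MinCut* (DMC), which states that, for i.i.d. edge weights, a sampled subgraph has nearly the same normalized cut as the whole graph. We show that each of the two losses is close to the constant $k-1$, where $k$ is the number of communities. This takes one lemma, a direct application of Hoeffding's inequality. The printed theorem is vacuous because of a misplaced sign. Once the sign is repaired, it is false without restrictions that its original proof uses but its statement omits. We prove a stronger bound, recover the original constants under those restrictions, and show that neither restriction can be dropped.

## 1 INTRODUCTION

The normalized cut measures how well a partition separates a graph into communities. DMC (Anonymous, n.d.) learns node embeddings by minimizing this quantity on small subgraphs. Its main theoretical result, Theorem 2 of that paper, bounds the probability that the loss of a subgraph is far from the loss of the graph.

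The original proof compares the two graphs community by community. It shows that sampling preserves community proportions, compares the internal weights after rescaling, does the same for the volumes, and propagates the errors through quotients. This takes four lemmas, a corollary and two auxiliary theorems, one of whose proofs is omitted.

In this work, we observe that the graphs need not be compared at all. With i.i.d. weights, a community holding a fraction $p$ of the nodes keeps about a fraction $p$ of its outgoing weight. These fractions sum to one, so the loss is about $k-1$ *whatever the proportions are*. Moreover, a ratio is confined to an interval by two linear inequalities, so its numerator and denominator need no separate estimates.

## 2 RELATED WORK

**Minibatch training.** Closest to our work is Appendix C.3 of the DMC manuscript, the only earlier proof of the theorem that we know. Like that proof, we use Hoeffding's inequality and discard the event that a community holds less than a fraction $1/(2k)$ of the nodes. All our references to DMC concern the manuscript. We have not checked the statement in the journal version (Duong et al., 2023).

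**Cuts of random graphs.** It is folklore that the normalized cut (Shi & Malik, 2000) of a constant matrix is $k-1$ for every partition. Bolla et al. (2010) show that certain balanced cut densities can be estimated from samples. They also show that bounded independent noise is asymptotically negligible on all cuts, which is the qualitative reason for our result.

**Ratios of random variables.** Replacing a ratio by linear combinations of its numerator and denominator is due to Fieller (1954). Von Luxburg & Franz (2007) explain the idea geometrically and contrast it with bounding the two parts separately. Our contribution is to combine this idea with the constant $k-1$.

## 3 NORMALIZED CUTS AND SAMPLING

**Normcut loss.** Let $\mathbf B$ be the $N\times N$ weight matrix of a directed graph. As in DMC, loops and negative weights are allowed. Let a binary membership matrix $\mathbf H$ divide the nodes into communities $\mathbb C_1,\dots,\mathbb C_k$. We take $k\ge2$, since for $k=1$ the loss is zero. The internal weight and the volume of a node set $\mathbb C$ are

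$$W(\mathbb C)=\sum_{u\in\mathbb C}\sum_{v\in\mathbb C}\mathbf B_{uv},\qquad V(\mathbb C)=\sum_{u\in\mathbb C}\sum_{v=1}^N\mathbf B_{uv}.$$

With $\mathbf D$ the diagonal matrix of row sums, the loss is

$$\sum_{i=1}^k\frac{\mathbf H_{:,i}^T(\mathbf D-\mathbf B)\mathbf H_{:,i}}{\mathbf H_{:,i}^T\mathbf D\mathbf H_{:,i}}=k-\sum_{i=1}^k\frac{W(\mathbb C_i)}{V(\mathbb C_i)}.\tag{1}$$

**Random model.** The graph $\mathcal G$ has $n$ nodes. The entries of its weight matrix $\mathbf A$ are i.i.d. with mean $\mu$ and lie in an interval of length $R>0$, which is $|b-a|$ in the notation of DMC. Nodes receive independent uniform community labels, as is implicit in Corollary 1 of DMC. The subgraph is induced by a set $\mathcal S$ of $m$ nodes and inherits their labels. The weights, the labels and $\mathcal S$ are mutually independent. Fixed and learned labels are treated in Appendix A.3.

We write $\mathcal L$ and $\widetilde{\mathcal L}$ for the losses of the graph and the subgraph. The *failure event* $F_\varepsilon$ is that $|(\widetilde{\mathcal L}-\mathcal L)/\mathcal L|$ is undefined or exceeds $\varepsilon$.

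**The DMC bound.** The intended conclusion of the DMC theorem is $P(F_\varepsilon)\le\Delta$, where

$$\Delta=2k\Big(e^{-\frac{n^2\varepsilon^2}{128k^2R^2}}+e^{-\frac{m^2\varepsilon^2}{128k^2R^2}}+e^{-\frac{n^2\varepsilon^2}{64kR^2}}+e^{-\frac{m^2\varepsilon^2}{64kR^2}}+2e^{-\frac{m\varepsilon^2}{394k}}+2e^{-\frac{n}{8k}}\Big).$$

The manuscript prints $(-m\varepsilon)^2$ in place of $-m^2\varepsilon^2$ in the second term. That term is then at least one, so the literal statement holds trivially. We address the intended statement, for $\varepsilon>0$; at $\varepsilon=0$ it is also trivial.

**Implicit restrictions.** The original proof relies on two conditions. Its Lemma 1 assumes that $\varepsilon$ is small. Its step from (7) to (8) turns additive errors $\varepsilon/8$ around $\mu$ into a relative error $\varepsilon/4$, which requires $|\mu|\ge1$.

## 4 MINIBATCH APPROXIMATION

### 4.1 THE APPROXIMATION BOUND

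Our bound covers every accuracy and every nonzero mean. Like the loss itself, it is unchanged when the weights are rescaled.

**Theorem 1.** *In the model of Section 3, let $\mu\ne0$, $\varepsilon>0$ and $\kappa=2(2+\varepsilon)^2+k\varepsilon^2$. Then*

$$P(F_\varepsilon)\le k\sum_{N=m,\,n}\Big(2e^{-\frac{N^2\varepsilon^2\mu^2}{\kappa R^2}}+e^{-\frac{N}{8k}}\Big).\tag{2}$$

*In particular, $P(F_\varepsilon)\le\Delta$ whenever $\varepsilon\le7$ and $|\mu|\ge\min\{1,R/\sqrt m\}$.*

The proof is in Appendix A.1. The second assertion contains the DMC theorem, with its constants, under its implicit restrictions. It also gives the DMC bound for any bounded weight distribution with nonzero mean, once $m\ge R^2/\mu^2$. The first assertion is sharper: for $\varepsilon\le7$ it replaces $128k^2$ by at most $130k$, and it has no term with exponent of order $m\varepsilon^2$. Hence, for fixed $k$ and a fixed distribution, the guaranteed error has order $1/m$ rather than $1/\sqrt m$.

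### 4.2 NECESSITY OF THE RESTRICTIONS

Some lower bound on $|\mu|$ and some upper bound on $\varepsilon$ are needed in any proof of $P(F_\varepsilon)\le\Delta$, even for positive weights.

**Theorem 2.** *Let $k=2$ and $n=2m$.*

1. *For every $\varepsilon>0$ and all sufficiently large $m$, some distribution of positive weights has $P(F_\varepsilon)>\Delta$.*
2. *For all sufficiently large $m$, there are an $\varepsilon>0$ and a distribution of positive weights with $\mu=1$ such that $P(F_\varepsilon)>\Delta$.*

A single example gives both parts (Appendix A.2). It is not used in the proof of Theorem 1.

## 5 CONCLUSION

We derived the minibatch theorem of DMC from the fact that both losses concentrate at $k-1$. The argument also shows the limits of the theorem. An i.i.d. graph has no planted communities, and the sample must be independent of the edges. Guarantees for structured graphs, or for the ego-network sampling used in practice, require a different analysis.

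## REFERENCES

Anonymous. Unsupervised learning of node embeddings by detecting communities. Manuscript under double-blind review, n.d.

Marianna Bolla, Tamás Kói, and András Krámli. Testability of minimum balanced multiway cut densities. *arXiv preprint arXiv:1001.1623*, 2010.

Chi Thang Duong, Thanh Tam Nguyen, Trung-Dung Hoang, Hongzhi Yin, Matthias Weidlich, and Quoc Viet Hung Nguyen. Deep MinCut: Learning node embeddings by detecting communities. *Pattern Recognition*, 134:109126, 2023.

Edgar C. Fieller. Some problems in interval estimation. *Journal of the Royal Statistical Society, Series B*, 16(2):175–185, 1954.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Jianbo Shi and Jitendra Malik. Normalized cuts and image segmentation. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 22(8):888–905, 2000.

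Ulrike von Luxburg and Volker H. Franz. A geometric approach to confidence sets for ratios: Fieller's theorem, generalizations, and bootstrap. *arXiv preprint arXiv:0711.0198*, 2007.

## A PROOFS

### A.1 THE APPROXIMATION BOUND

We use one external result (Hoeffding, 1963, Theorem 2). Let $X_j$ be independent variables, each lying in an interval of length $R$, and let $Y=\sum_jc_jX_j$ have positive mean. Then

$$P(Y\le0)\le\exp\Big(-\frac{2(\mathbb EY)^2}{R^2\sum_jc_j^2}\Big).\tag{3}$$

**Lemma 1.** *Let $\mathbf B$ be an $N\times N$ matrix of independent entries with mean $\mu\neq0$, each lying in an interval of length $R$. Fix $t>0$ and a set $\mathbb C$ of $pN>0$ nodes. Then $V(\mathbb C)\ne0$ and $|W(\mathbb C)/V(\mathbb C)-p|<t$, except with probability at most*

$$2\exp\Big(-\frac{2N^2\mu^2}{R^2(t^{-2}+p^{-1})}\Big).$$

*Proof.* Replacing $\mathbf B$ by $-\mathbf B$ if necessary, assume $\mu>0$. Write $W=W(\mathbb C)$, $V=V(\mathbb C)$ and

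$$Y_\pm=tV\pm(W-pV).$$

If both $Y_+$ and $Y_-$ are positive, then $|W-pV|<tV$, which gives $V>0$ and $|W/V-p|<t$.

Since $\mathbb EW=\mu p^2N^2=p\,\mathbb EV$, we have $\mathbb EY_\pm=t\mu pN^2$. Each $Y_\pm$ is a linear combination of the $pN^2$ entries in the rows of $\mathbb C$. A fraction $p$ of these have coefficient $t\pm(1-p)$, and the others have coefficient $t\mp p$. The squared coefficients therefore sum to

$$pN^2\big(t^2+p(1-p)\big)\le pN^2(t^2+p).$$

Applying (3) to $Y_+$ and $Y_-$ gives the claim. □

*Proof of Theorem 1.* Put $t=\varepsilon/(4+2\varepsilon)<1/2$, and consider either of the two graphs, with $N$ nodes. The size $Z$ of a given community is binomial with mean $\lambda=N/k$. By Markov's inequality, as in the usual Chernoff bound,

$$P(Z\le\lambda/2)\le2^{\lambda/2}\,\mathbb E2^{-Z}=2^{\lambda/2}\Big(1-\frac{\lambda}{2N}\Big)^N\le(2/e)^{\lambda/2}\le e^{-\lambda/8}.\tag{4}$$

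So, except with probability $ke^{-N/(8k)}$, every proportion $p_i=|\mathbb C_i|/N$ is at least $1/(2k)$. In that case $t^{-2}+p_i^{-1}\le2\kappa/\varepsilon^2$. Condition on $\mathcal S$ and on such labels, and apply Lemma 1 to each community. Since $\sum_ip_i=1$, Equation 1 places the loss within $kt\le2t(k-1)$ of $k-1$, except with probability $2ke^{-N^2\varepsilon^2\mu^2/(\kappa R^2)}$.

When this holds for both graphs, $\mathcal L>0$ and

$$\Big|\frac{\widetilde{\mathcal L}-\mathcal L}{\mathcal L}\Big|\le\frac{4t(k-1)}{(1-2t)(k-1)}=\varepsilon.$$

A union bound proves (2).

It remains to compare constants. Let $\varepsilon\le7$ and $x=e^{-m\varepsilon^2/(394k)}$. Then $\kappa\le162+49k\le130k\le128k^2$, and $e^{-m/(8k)}\le x$ because $8\cdot49\le394$.

- If $|\mu|\ge1$, the right side of (2) is at most $\Delta$ term by term.
- If $|\mu|\ge R/\sqrt m$, it is at most $k(4x^3+x+e^{-n/(8k)})$, because $3\cdot130\le394$. This is at most $\Delta$ when $x\le1/2$. When $x>1/2$, we have $\Delta>1$ and there is nothing to prove. □

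### A.2 NECESSITY OF THE RESTRICTIONS

*Proof of Theorem 2.* Let $\mathbf A_{uv}=\delta+X_{uv}$, where $\delta=2/((2+\varepsilon)n^2)$ and the $X_{uv}$ are independent Bernoulli variables with mean $n^{-2}$. Let $E$ be the event that $\mathcal S$ meets both communities and that $X$ has exactly two nonzero entries, one in each block $(\mathbb C_i\setminus\mathcal S)\times\mathbb C_i$. This event does not depend on $\varepsilon$.

By the law of large numbers, the size of each block divided by $n^2$ tends to $1/8$ in probability. So, with probability tending to one, $\mathcal S$ meets both communities and each block has at least $n^2/9$ entries. For large $m$, it follows that

$$P(E)\ge(1-o(1))\Big(\frac{n^2}{9}\Big)^2n^{-4}(1-n^{-2})^{n^2-2}=\frac{1-o(1)}{81e}>\frac1{250}.$$

On $E$, the subgraph has constant weights, so $\widetilde{\mathcal L}=1$. In $\mathcal G$, each community has volume at least one and sends weight $\delta|\mathbb C_1||\mathbb C_2|\in(0,\delta n^2/4]$ to the other. Thus $0<\mathcal L\le1/(2+\varepsilon)$, and the relative error is defined and at least $1+\varepsilon$. Hence $P(F_\varepsilon)>1/250$.

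For part 1, we have $R=1$, so $\Delta\to0$ as $m\to\infty$ with $\varepsilon$ fixed.

For part 2, divide all weights by their mean $\delta+n^{-2}$. The losses are unchanged, while now $\mu=1$ and $R\le n^2$. For fixed $m$, we get $\Delta\to8e^{-n/16}$ as $\varepsilon\to\infty$. This limit is below $1/250$ when $m$ is large. □

### A.3 OTHER MEMBERSHIP MATRICES

The distribution of the labels was used only to rule out small communities. The proof therefore extends to two other readings of the hypothesis on $\mathbf H$.

**Fixed labels.** Let $\mathbf H$ be deterministic with all communities of size at least $n/(2k)$, which is the property DMC draws from its Corollary 1. Let $\mathcal S$ be a uniform $m$-subset, independent of $\mathbf A$. The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). So the bound (4) holds for each sampled community, with its mean $\lambda\ge m/(2k)$. All sampled proportions are then at least $1/(4k)$, except with probability $ke^{-m/(16k)}$. With $\kappa'=2(2+\varepsilon)^2+2k\varepsilon^2$, the proof of Theorem 1 gives

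$$P(F_\varepsilon)\le ke^{-\frac{m}{16k}}+2k\sum_{N=m,\,n}e^{-\frac{N^2\varepsilon^2\mu^2}{\kappa'R^2}}.$$

For $\varepsilon\le4$, we have $\kappa'\le130k$ and $e^{-m/(16k)}\le x$. The same comparison of constants yields $P(F_\varepsilon)\le\Delta$ under the same condition on $\mu$.

**Learned labels.** In each graph, apply Lemma 1 to all of the at most $2^N$ node sets of proportion at least $1/(2k)$. Except with probability

$$\sum_{N=m,\,n}2^{N+1}e^{-\frac{N^2\varepsilon^2\mu^2}{\kappa R^2}},$$

the relative error is at most $\varepsilon$ simultaneously for all $\mathbf H$ whose communities have proportion at least $1/(2k)$ in both graphs. Such an $\mathbf H$ may therefore be chosen after seeing the weights.
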